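# Insider Trading with Order-Flow-Dependent Investigations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carré, Collin-Dufresne and Gabriel found the efficient trade-off between price informativeness and uninformed traders' losses in a one-period Kyle model with uniform noise and a uniform fundamental. Their regulator investigates with a constant probability. We keep their distributions, leave the insider's order unbounded, and let this probability depend on the aggregate order.

Without a budget constraint, their frontier can then be improved substantially. Suppose that the regulator commits to a sufficiently large flat fine and investigates only when the aggregate order is too small to move the price. The equilibrium is unique. Every positive level of informativeness on their frontier is reached with less than 29% of the losses, and losses near zero are quadratic in informativeness instead of linear. The unregulated market is dominated on both criteria.

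We prove a matching lower bound. No non-negative penalty that depends only on trading data, and not on the fundamental, has an equilibrium beyond the curve traced by these policies. We characterize the demands and penalties that attain the curve. By contrast, there is no improvement at all when the sanction and the investigation probability are both symmetric and non-decreasing in order size.

## 1 Introduction

This paper determines how far enforcement based on trading data can move the efficient frontier of a one-period Kyle (1985) model with uniform distributions. Let $L$ be the expected loss of the uninformed traders, and let $I$ be the proportional reduction in the expected standard deviation of the fundamental due to trading. Without regulation, $(I,L)=(1/3,1/6)$.

Carré, Collin-Dufresne and Gabriel (2018, 2022), henceforth CCG, consider penalties that are symmetric and non-decreasing in the size of the insider's order. They show that the efficient frontier is the segment
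$$L=I/2,\qquad 0\le I\le 1/3. \tag{1}$$
Monotonicity is natural for a sanction. However, the insider reacts to the product of the sanction and the probability of an investigation. CCG hold that probability constant, and in their Section 5.1 they leave open the case where it depends on the aggregate order. They also restrict orders to $[-1,1]$. (Section numbers refer to the 2018 preprint.)

DeMarzo, Fishman and Hagerty (1998) do optimize over investigation policies, in a different model with costly enforcement and investor welfare as the objective. Their regulator investigates after large volumes or large price movements. Kacperczyk and Pagnotta (2024) and Ma, Xia and Zhang (2025) study Kyle models in which large order imbalances trigger investigations. We find that in the model of CCG, rules of this kind leave (1) unchanged when combined with their sanctions (Theorem 3).

The opposite rule does much better. If only quiet markets are investigated, the insider escapes the fine by trading enough to be sure of moving the price. Such an order reveals much and earns little. The resulting outcomes are
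$$I=2s-\frac52s^2,\qquad L=\frac{s^2(2-3s)}{2(1-s)},\qquad 0\le s\le\frac25, \tag{2}$$
where $s$ is the probability that the insider trades (Theorem 2). Our main result is that (2) is the exact frontier over all non-negative penalties based on trading data (Theorem 1). No symmetry or monotonicity is imposed on the penalty, and no symmetry on the equilibrium.

We borrow two tools from CCG: the description of the market maker's posterior, and the use of the envelope theorem. Their linear expected price is not available, because efficient orders exceed the bound under which it holds. The regulator's problem therefore no longer separates across values of the fundamental, and we solve it by reducing it to the three vertices of a triangle. The idea that removing intermediate actions can improve incentives is familiar from the theory of delegation (Szalay, 2005).

## 2 The Model

The fundamental $v$ and the noise traders' demand $u$ are independent and uniform on $[-1,1]$. A risk-neutral insider observes $v$ and submits an order $X(v)\in\mathbb R$. The market maker observes $d=X(v)+u$ and sets a price $P(d)$. We write $z^+=\max(z,0)$, $z^-=(-z)^+$ and $y\wedge z=\min(y,z)$.

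### 2.1 The insider trader's problem

Let $C(x)$ be the expected penalty on an order $x$, and let $\hat P(x)=\mathbb E[P(x+u)]$ be its expected price. An *equilibrium* is a pair of Borel functions $X:[-1,1]\to\mathbb R$ and $P:\mathbb R\to[-1,1]$ such that $P(d)=\mathbb E[v\mid d]$ almost surely and, for every $v$, the order $X(v)$ solves
$$\max_{x\in\mathbb R}\ x\big(v-\hat P(x)\big)-C(x). \tag{3}$$
Out-of-equilibrium prices may be anywhere in $[-1,1]$. We identify equilibria whose demands agree almost everywhere.

### 2.2 The regulator's problem

CCG use the criteria $G=\mathbb E[u(v-P(d))]$ and $S=\mathbb E[\sigma(v\mid d)]$, where $\sigma(v\mid d)$ is the posterior standard deviation. We use the equivalent pair
$$L=-G,\qquad I=1-\sqrt3\,S.$$
The regulator commits to a policy, and wants $I$ high and $L$ low. The *efficient frontier* of a class of policies is the set of its equilibrium outcomes that no other such outcome dominates. There is no budget constraint.

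### 2.3 Admissible penalties

**Definition 1.** A penalty is *admissible* if it is a function $C:\mathbb R\to[0,\infty)$ with $C(0)=0$.

Take any rule that makes the sanction depend on the insider's order, the noise, the aggregate order or the price. If it never rewards the insider and never punishes her for abstaining, then averaging over $u$ yields such a function, provided the average is finite. Dependence on $v$ is excluded until Section 5.3.

**Definition 2.** An *investigation policy* consists of a Borel probability of investigation $\alpha:\mathbb R\to[0,1]$ and a sanction $\tilde C$ that is even, non-decreasing in $|x|$ and zero at $0$. It induces the penalty
$$C(x)=\tilde C(x)\,\mathbb E[\alpha(x+u)].$$

The sanctions here are of the kind considered by CCG: a smaller trade is never punished more severely than a larger one. Their model is the case of constant $\alpha$.

### 2.4 A first example

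Suppose that the regulator investigates exactly when $|d|<1/3$, and fines any nonzero trade by $2$. We will show that the unique equilibrium demand is
$$X(v)=\tfrac43\,\operatorname{sign}(v)\,\mathbf 1_{|v|>3/5}.$$
The price is odd. It equals $0$ on $[0,1/3)$, $1/5$ on $(1/3,1)$ and $4/5$ on $(1,7/3)$.

The order $4/3$ is the smallest purchase that cannot trigger an investigation. Its expected price is $3/5$, which explains the cutoff. The outcome is $(I,L)=(2/5,\,8/75)$. Compared with the unregulated market, $S$ falls by 10% and $L$ falls by 36%.

## 3 Equilibrium prices and orders

Let $v'$ be an independent copy of $v$. Given a demand $X$, put $Y=X(v')$. Inside expectations, $X$ stands for $X(v)$. Let $\chi(z)=\max(-2,\min(z,2))$. This section proves the following statement.

**Proposition 1.** *Consider an equilibrium under an admissible penalty. The demand $X$ is non-decreasing, and $|X(v)|<2$ for $|v|<1$. The smallest interval containing the support of $Y$ is $[-a,b]$ with $a,b\in[0,2]$. For $|v|<1$, the order $X(v)$ solves (3), with unchanged payoff, when $\hat P$ is replaced by*
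$$\hat P_X(x)=\tfrac12\,\mathbb E[\chi(x-Y)]. \tag{4}$$

Kühn and Lorenz (2023) obtain a related bound on orders in discrete Kyle games with bounded noise.

### 3.1 Analysis of the expected price function

Let $Q(y)=\mathbb E[\operatorname{sign}(y-Y)]$ and $P_X(d)=\frac12\big(Q(d-1)+Q(d+1)\big)$.

**Lemma 1.** *Let $X$ be non-decreasing. Then $P_X$ is a version of $\mathbb E[v\mid d]$, and its expected price is (4). Any other version agrees with $P_X$ at almost every $d$ whose distance to the support of $Y$ is less than $1$. Moreover,*
$$v-\hat P_X(X(v))=\mathbb E_{v'}\Big[\operatorname{sign}(v-v')\big(1-\tfrac12|X(v)-Y|\big)^+\Big], \tag{5}$$
$$I=\tfrac12\,\mathbb E\big[|X-Y|\wedge2\big]. \tag{6}$$

*Proof.* The density of the aggregate order at $d$ is $\frac12\mathbb P(|Y-d|\le1)$, which is positive at the stated points. Given $d$, the fundamental is uniform on the interval $\{v:|X(v)-d|\le1\}$. For almost every $d$, the endpoints of this interval are $Q(d-1)$ and $Q(d+1)$, so its midpoint is $P_X(d)$. Averaging over $u$ gives
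$$\frac14\int_{x-2}^{x+2}Q(y)\,dy=\frac14\,\mathbb E\big[|x+2-Y|-|x-2-Y|\big]=\frac12\,\mathbb E[\chi(x-Y)].$$

Identity (5) follows from $v=\mathbb E_{v'}[\operatorname{sign}(v-v')]$ and the monotonicity of $X$.

The posterior interval has length $2\,\mathbb P(|Y-d|\le1)$. Hence $\sqrt3\,S=\mathbb P(|X+u-Y|\le1)=\mathbb E[(1-\frac12|X-Y|)^+]$, which is (6). ∎

By (4), $\hat P_X$ is non-decreasing and $\frac12$-Lipschitz. Its one-sided derivatives are
$$\hat P_X'(x+)=\tfrac12\mathbb P(x-2<Y\le x+2),\qquad \hat P_X'(x-)=\tfrac12\mathbb P(x-2\le Y<x+2). \tag{7}$$

### 3.2 The insider's rents

Let $\pi(v)$ be the value of (3), and let $\gamma(v)=\pi(v)+C(X(v))$ be the gross profit. The next lemma is the envelope argument of CCG; see also Milgrom and Segal (2002).

**Lemma 2.** *Suppose only that $C(0)=0$. In equilibrium, $X$ is non-decreasing, $L=\mathbb E[\gamma(v)]$, and*
$$\pi(v)\ge\int_{-1}^vX^+(w)\,dw+\int_v^1X^-(w)\,dw. \tag{8}$$

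*Proof.* The function $\pi$ is non-negative and convex, and $X(v)$ is a subgradient at $v$. So $X$ is non-decreasing and bounded, and $\pi(v)-\pi(w)=\int_w^vX$. If $X(v)>0$, take $w=\inf\{X>0\}$ to obtain (8). The case $X(v)<0$ is symmetric. If $X(v)=0$, both integrals in (8) vanish.

Finally, $\mathbb E[d\,(v-P(d))]=0$ gives $L=\mathbb E[X(v-P(d))]=\mathbb E[\gamma(v)]$. ∎

### 3.3 Proof of Proposition 1

Let $V$ be the dense set of continuity points of $X$ in $(-1,1)$. For $v\in V$, the order $X(v)$ lies in the support of $Y$, so $\hat P(X(v))=\hat P_X(X(v))$. Since $C\ge0$, we have $\gamma\ge\pi\ge0$.

*Step 1: orders are smaller than 2.* Suppose that $x=X(v)\ge2$ for some $v\in V$. For $y\le x$,
$$x\big(1-\tfrac12(x-y)\big)^+\le y^+.$$
This is clear if $y\le x-2$. If $y=x-2+r$ with $0<r\le2$, the left side equals $r+(x-2)r/2\le y$.

By (5) and (8), it follows that
$$\gamma(v)\le\frac12\int_{-1}^vX^+<\int_{-1}^vX^+\le\pi(v).$$
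The middle inequality is strict because $X$ is positive near $v$. This contradicts $\gamma\ge\pi$. By density and symmetry, $|X|<2$ on $(-1,1)$.

*Step 2: $a,b\ge0$.* As $v\uparrow1$, the right side of (5) tends to $\mathbb E[(1-\frac12|b-Y|)^+]>0$. If $b<0$, types $v\in V$ near $1$ would therefore sell at a loss. The argument for $a$ is symmetric.

*Step 3: gaps in the support are shorter than 2.* Otherwise $X$ jumps by at least $2$ at some $w\in(-1,1)$, and $x=X(w+)>0$ by Step 1. As $v\downarrow w$, the right side of (5) tends to
$$-\mathbb E\big[(1-\tfrac12|x-Y|)^+\,\mathbf 1_{v'>w}\big]<0.$$
Types just above $w$ would buy at a loss.

*Step 4: out-of-equilibrium prices.* By Step 3 and Lemma 1, $P=P_X$ almost everywhere on $(-a-1,b+1)$. To the right of this interval $P_X=1$, and to the left $P_X=-1$. Therefore $x\hat P(x)\le x\hat P_X(x)$ for all $x$, with equality on $[-a,b]$. Replacing $\hat P$ by $\hat P_X$ preserves the payoffs of the chosen orders and does not raise any other payoff. ∎

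From now on, in an equilibrium under an admissible penalty, $\hat P$ denotes (4).

## 4 The efficient frontier

For $s\in[0,2/5]$, define
$$x_s=\frac{2-3s}{1-s}\in\Big[\frac43,2\Big],\qquad \theta_s=x_s-1,\qquad X_s(v)=x_s\operatorname{sign}(v)\,\mathbf 1_{|v|>1-s}.$$
Let $I_s$ and $L_s$ be the two expressions in (2). We use these two formulas for $s$ up to $1/2$. Define $\Lambda:[0,2/5]\to[0,8/75]$ by $\Lambda(I_s)=L_s$ for $s\in[0,2/5]$.

**Theorem 1.** *Every equilibrium under every admissible penalty satisfies*
$$I\le\frac25\qquad\text{and}\qquad L\ge\Lambda(I).$$
*The equality $L=\Lambda(I)$ holds if and only if $X=X_s$ almost everywhere for some $s\in[0,2/5]$.*

**Theorem 2.** *Let $s\in[0,2/5]$ and $\alpha_0\in(0,1]$, and let $M$ satisfy $\alpha_0M\ge2$. Under the investigation policy*
$$\alpha(d)=\alpha_0\mathbf 1_{|d|<\theta_s},\qquad \tilde C(x)=M\,\mathbf 1_{x\ne0},$$
*there is a unique equilibrium. Its demand is $X_s$ and its outcome is $(I_s,L_s)$.*

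Together, the theorems show that (2) is the efficient frontier both of investigation policies and of all admissible penalties. The table compares it with (1).

| Informativeness $I$ | Least loss with constant $\alpha$ | Least loss $\Lambda(I)$ | Trading probability $s$ |
|---|---|---|---|
| $0.175$ | $0.0875$ | $0.0094$ | $0.1$ |
| $0.3$ | $0.15$ | $0.035$ | $0.2$ |
| $1/3$ | $0.1667$ | $0.0473$ | $0.2367$ |
| $0.4$ | not attainable | $0.1067$ | $0.4$ |

The function $\Lambda$ is convex (Lemma 4), so the ratio $\Lambda(I)/(I/2)$ is non-decreasing. It is therefore below $0.29$ on all of $(0,1/3]$. As $I\to0$, we have $\Lambda(I)\sim I^2/4$. Convexity also shows that a public lottery over policies cannot improve on the frontier.

### 4.1 Preliminary results on the regulator's objective

Fix an equilibrium under an admissible penalty. For $y\ge0$, let
$$A(y)=\mathbb P(Y>y),\qquad B(y)=\mathbb P(Y<-y).$$
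Denote their averages over the buying and selling ranges by
$$p=\frac1b\int_0^bA,\qquad q=\frac1a\int_0^aB,$$
with $p=0$ if $b=0$ and $q=0$ if $a=0$. Then $p+q\le1$, and $\mu:=\mathbb E[Y]=bp-aq$. Split the loss as $L=L_++L_-$, where $L_\pm=\mathbb E[\gamma(v)\mathbf 1_{\pm X>0}]$.

**Lemma 3.** *We have*
$$I=\int_0^2\Big[A(y)(1-A(y))+B(y)(1-B(y))-A(y)B(2-y)\Big]dy, \tag{9}$$
$$\mathbb E[vX^+]=\int_0^bA(1-A),\qquad L_+\ge\int_0^bA^2,\qquad L_-\ge\int_0^aB^2, \tag{10}$$
$$\hat P(b)\le1-2p\ \text{ if }b>0,\qquad -\hat P(-a)\le1-2q\ \text{ if }a>0. \tag{11}$$

*Proof.* By (6), $I=\frac12\mathbb E|X-Y|-\mathbb E[(X-Y-2)^+]$. The first term equals $\int A(1-A)+\int B(1-B)$. Since $|X|,|Y|<2$, the quantity $(X-Y-2)^+$ is the length of the set $\{y\in(0,2):X>y,\ Y<y-2\}$. Independence gives (9).

Up to endpoints, the event $\{X>y\}$ is $\{v>1-2A(y)\}$. We have
$$\mathbb E\big[v\,\mathbf 1_{v>1-2A}\big]=A(1-A),\qquad \mathbb E\big[(v-1+2A)^+\big]=A^2.$$
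Integrating over $y$ and using $\gamma\ge\pi$ and (8) gives (10).

Finally, let $v\uparrow1$ in $\gamma(v)\ge\int_{-1}^vX^+$. This gives $b(1-\hat P(b))\ge2bp$. The selling side is symmetric. ∎

Jensen's inequality applied to (9) and (10) gives the rough bounds
$$I\le bp(1-p)+aq(1-q),\qquad L\ge bp^2+aq^2. \tag{12}$$

We also need some elementary properties of $\Lambda$, which are proved in Appendix A.1.

**Lemma 4.**

*(i) The function $\Lambda$ is strictly increasing and convex. It satisfies $\Lambda(I)\le\frac4{15}I$ on $[0,2/5]$ and $\Lambda'\le\frac12$ on $[0,1/3]$. The map $s\mapsto L_s$ is strictly increasing on $[0,1/2]$.*

*(ii) Let $a,b\ge0$ with $a+b\le2$, and let $p,q\in[0,1]$. If $0<I\le2/5$ and $I\le bp(1-p)+aq(1-q)$, then $\Lambda(I)<bp^2+aq^2$.*

### 4.2 Proof of Theorem 1 and intuition

Put $\delta=\frac12(|X-Y|\wedge2)$. This is the total variation distance between the laws of the aggregate order under two randomly drawn types. Multiply (5) by $X(v)$, take expectations and symmetrize in $(v,v')$. Together with (6), this gives
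$$I=\mathbb E[\delta],\qquad L=\mathbb E[\delta(1-\delta)].$$
Losses thus come from pairs of types that are only partly distinguishable, and the regulator would like each pair either to pool or to separate completely. What limits separation is the insider's rent, through (11). We show that the best compromise uses a single order size on each side.

A direct computation shows that $X_s$ has outcome
$$I=s(1-s)x_s+\tfrac12s^2=I_s,\qquad L=\tfrac12s^2x_s=L_s.$$
For the second formula, note that $\hat P_{X_s}(x_s)=1-s$. This proves the "if" part of the equality statement.

If $I=0$, then $X$ is almost surely constant, and the constant is $0$ because $a,b\ge0$. So $X=X_0$. We assume from now on that $I>0$, and write $s=p+q$ and $t=1-s$.

*Step 1: the case $a+b\le2$.*

Here $\hat P(x)=(x-\mu)/2$ on $[-a,b]$. The constraints (11) become
$$b(1-p)+aq\le2-4p,\qquad a(1-q)+bp\le2-4q.$$
Multiply them by $p(1-q)$ and $q(1-p)$ respectively, and add. If $b=0$ or $a=0$, the corresponding multiplier is zero, so the missing constraint is not needed. By (12),
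$$I\le bp(1-p)+aq(1-q)\le2s-4s^2+4pq(1+s)\le s(1-s)(2-s)\le\frac2{3\sqrt3}<\frac25.$$
Lemma 4(ii) and (12) now give $L>\Lambda(I)$.

In the remaining steps $a+b>2$. In particular, $a,b,p,q$ are all positive.

*Step 2: an upper bound on $I$.*

Let $f=A-p$ on $[0,b]$ and $g=B-q$ on $[0,a]$. Both functions are non-increasing with integral zero. Hence
$$D_A:=\int_0^{2-a}f\ge0,\qquad D_B:=\int_0^{2-b}g\ge0.$$
Put $\xi=tb+D_B$ and $\zeta=ta+D_A$. By (4),
$$2\hat P(b)=b-\mathbb E[Y^+]+\mathbb E[Y^-\wedge(2-b)]=\xi+2q.$$
Similarly, $-2\hat P(-a)=\zeta+2p$. Together with (11) and $a+b>2$, this gives
$$\xi\le2(t-p),\qquad \zeta\le2(t-q),\qquad \xi+\zeta\ge2t. \tag{13}$$
These three inequalities imply $s\le t$, that is, $s\le1/2$.

The product $A(y)B(2-y)$ in (9) vanishes outside $[2-a,b]$. Its integral equals
$$(a+b-2)pq-qD_A-pD_B+\int_{2-a}^bf(y)g(2-y)\,dy.$$
The last integral is at least $-\frac12(\|f\|^2+\|g\|^2)$, where $\|\cdot\|$ is the $L^2$ norm. Also $\int A(1-A)=bp(1-p)-\|f\|^2$, and likewise for $B$. Therefore
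$$I\le I^*-\tfrac12\big(\|f\|^2+\|g\|^2\big),\qquad\text{where } I^*:=p\xi+q\zeta+2pq. \tag{14}$$
With $e=p-q$, the first two inequalities in (13) yield
$$I^*\le2p+2q-4p^2-4q^2-2pq=I_s-\tfrac32e^2\le\tfrac25. \tag{15}$$
This proves the first assertion of the theorem.

*Step 3: the case $\max(p,q)>1/3$.*

By symmetry, suppose that $q>1/3$. The polynomial in (15) is decreasing in $q$ on $[1/3,1]$, so
$$I\le\tfrac29+\tfrac43p-4p^2\le\tfrac13.$$
Let $\eta=a+b-2>0$, and set
$$\bar I=bp(1-p)+(2-b)q(1-q),\qquad \bar L=bp^2+(2-b)q^2.$$
By (12), $I\le\bar I+\eta q(1-q)$ and $L\ge\bar L+\eta q^2$. Lemma 4(ii) gives $\Lambda(I\wedge\bar I)\le\bar L$. Since $\Lambda'\le1/2$ on $[0,1/3]$,
$$\Lambda(I)\le\bar L+\tfrac12\eta q(1-q)<\bar L+\eta q^2\le L.$$

In the remaining steps $p,q\le1/3$.

*Step 4: a lower bound on $L$.*

The quantities $D_A$ and $D_B$ are positive only if some types place orders of intermediate size. Such orders may raise $I^*$, but we show that they also raise losses:
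$$L_+\ge bp^2+\frac{q^2}{t}D_A. \tag{16}$$

Let $\tau=\mathbb P(Y<b-2)$ and $W=\mathbb E[X^+(b-X^+)]$. By (7), the slope of $\hat P$ on $(0,b)$ is at least $(1-\tau)/2$. With (11), this gives
$$\hat P(x)\le1-2p-\tfrac12(1-\tau)(b-x)\qquad\text{for }0\le x\le b.$$
Insert this in $L_+=\mathbb E[vX^+]-\mathbb E[X^+\hat P(X)]$ and use the identity in (10). The result is
$$L_+\ge bp^2-\|f\|^2+\tfrac12(1-\tau)W.$$
The inequality in (10) reads $L_+\ge bp^2+\|f\|^2$. Averaging the two bounds gives
$$L_+\ge bp^2+\tfrac14(1-\tau)W.$$

Next, let $\ell=2-a\in[0,b)$. For $x\in[0,b]$, we have $x\wedge\ell-\ell x/b\le x(b-x)/b$. Taking expectations at $x=X^+$ gives $bD_A\le W$. So (16) follows once we show that
$$(1-\tau)b\ge4q^2/t. \tag{17}$$

Suppose first that $\tau>0$. Types $v\in(-1,-1+2\tau)$ place orders below $b-2\le0$ and do not lose money. Hence
$$-1+2\tau\le\hat P(b-2)=\tfrac12(b-2-\mu),$$
where the equality holds because $|b-2-Y|\le2$. It follows that $4\tau\le b(1-p)+aq$. This inequality is trivial if $\tau=0$.

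Let $b_0=2q/t$. The bound on $\zeta$ in (13) gives $a\le2-b_0$, and so $b>b_0$. Consequently,
$$4\tau\le b(1-p)+(2-b_0)q=(b-b_0)(1-p)+4q\le b-b_0+4q.$$
Using $b\le2$ and $q\le1/3$, we obtain
$$(1-\tau)b\ge b_0(1-q)+(b-b_0)\Big(1-q-\frac b4\Big)\ge b_0(1-q)\ge2qb_0.$$
This is (17), and (16) is proved. Adding to (16) its analogue for $L_-$ gives
$$L\ge L^*:=\frac{p^2\xi+q^2\zeta}{t}. \tag{18}$$

*Step 5: reduction to three points.*

Fix $p$ and $q$, and let $(\xi,\zeta)$ range over the triangle (13). Its vertices are
$$V_0=\big(2(t-p),\,2(t-q)\big),\qquad V_1=\big(2(t-p),\,2p\big),\qquad V_2=\big(2q,\,2(t-q)\big).$$
They have non-negative coordinates. Thus $0<I^*\le2/5$ on the triangle, by (15). Both $I^*$ and $L^*$ are affine in $(\xi,\zeta)$, so
$$\Delta:=L^*-\Lambda(I^*)$$
is concave. We determine its sign at each vertex.

At $V_1$ and $V_2$, put $b'=\xi/t$ and $a'=\zeta/t$. Then $a'+b'=2$, and
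$$I^*=b'p(1-p)+a'q(1-q),\qquad L^*=b'p^2+a'q^2.$$
So $\Delta>0$ at these two vertices, by Lemma 4(ii).

At $V_0$, the identity $p^3+q^3=(s^3+3se^2)/4$ gives
$$I^*=I_s-\frac32e^2,\qquad L^*=L_s+\frac{2-5s}{2t}\,e^2. \tag{19}$$
If $s\le2/5$, then $\Delta\ge0$, with equality only when $e=0$.

If $2/5<s\le1/2$, regard $L^*-\frac4{15}I^*$, given by (19), as an affine function of $e^2\in[0,s^2]$.

- At $e^2=0$ it is positive, because $L_s>\frac8{75}\ge\frac4{15}I_s$.
- At $e^2=s^2$ it is non-negative, because there $I^*=2s(1-2s)\ge0$ and $L^*=(s/t)I^*$.

Since $|e|<s$, we obtain $L^*>\frac4{15}I^*\ge\Lambda(I^*)$.

By concavity, $\Delta\ge0$ on the whole triangle. It can vanish only at $V_0$, and only if $p=q$ and $s\le2/5$. With (14) and (18), we conclude that
$$L\ge L^*\ge\Lambda(I^*)\ge\Lambda(I). \tag{20}$$

*Step 6: the case of equality.*

The inequalities in Steps 1 and 3 are strict, so $L=\Lambda(I)$ requires equality throughout (20). Then $I=I^*$, and (14) forces $f=g=0$ almost everywhere. Hence $Y$ takes only the values $-a$, $0$ and $b$, and $D_A=D_B=0$. Step 5 gives $p=q=s/2$ with $s\le2/5$, and $a=b=2(t-p)/t=x_s$. Since $X$ is non-decreasing, it equals $X_s$ almost everywhere. ∎

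### 4.3 Implementation of the efficient demand functions

Write $\hat P_s=\hat P_{X_s}$. We first describe all the penalties that support an efficient demand.

**Lemma 5.** *For $s\in(0,2/5]$, the function $X_s$ is an equilibrium demand under an admissible penalty $C$ if and only if*
$$C(\pm x_s)=0\qquad\text{and}\qquad C(x)\ge|x|\big(1-s-\hat P_s(|x|)\big)\quad\text{for }|x|<x_s. \tag{21}$$
*These conditions are also sufficient when $s=0$.*

*Proof.* Recall that $\hat P_s(x_s)=1-s$. Suppose that $X_s$ is an equilibrium demand. Types just below $1-s$ abstain, which gives the inequality in (21) for $x>0$. Types just above $1-s$ buy $x_s$ at a gross profit that tends to zero, so $C(x_s)=0$. Sales are symmetric.

Conversely, assume (21) and use the price $P_{X_s}$. For $x\ge x_s$, the gross profit of type $1$ is
$$h(x)=\frac x2\Big[(1-s)(2-x)^++\frac s2(x_s+2-x)^+\Big].$$
If $s>0$, then $h$ is concave on $[x_s,2]$. Its right derivative at $x_s$ is $s-x_s(2-s)/4\le\frac25-\frac8{15}<0$. For every $s$, it is non-increasing on $[2,\infty)$. So an order $x\ge x_s$ gives type $v$ at most
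$$h(x_s)-(1-v)x_s=x_s(v-1+s).$$
By (21), an order $x\in[0,x_s)$ gives at most $x(v-1+s)$. The best payoff from a non-negative order is therefore $x_s(v-1+s)^+$. By symmetry, the best payoff from a non-positive order is $x_s(-v-1+s)^+$. The order $X_s(v)$ attains the larger of the two. ∎

*Proof of Theorem 2.* Let $K=\alpha_0M\ge2$ and $\theta=\theta_s\ge1/3$. For $x\ne0$, the induced penalty is
$$C(x)=K\min\Big(\theta,\ \tfrac12(x_s-|x|)^+\Big).$$

*Step 1: existence.* We have $C(\pm x_s)=0$. Since $\hat P_s$ is $\frac12$-Lipschitz, the right side of the inequality in (21) is at most $|x|(x_s-|x|)/2$. This is at most $x_s-|x|$, and also at most $x_s^2/8<2\theta$. So (21) holds.

*Step 2: no intermediate orders.* Take any equilibrium, and suppose that some type $v\in(-1,1)$ chooses $x\in(0,x_s)$. Then $x(v-\hat P(x))\ge C(x)>0$. The right derivative of her gross profit at $x$ is at least $v-\hat P(x)-x/2$.

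- If $x\ge1-\theta$, the penalty has right derivative $-K/2$. Her net profit then has right derivative greater than $(K-x)/2>0$.
- If $x<1-\theta$, the penalty is locally constant, and $v-\hat P(x)\ge K\theta/x>2\theta/(1-\theta)\ge1$. The right derivative is again positive.

Both cases contradict optimality, and sales are symmetric. So almost surely $Y=0$ or $x_s\le|Y|<2$. This proves uniqueness for $s=0$, and we now take $s>0$.

*Step 3: the cutoffs.* Let $p_\pm=\mathbb P(\pm Y>0)$. Since $a,b\ge0$, Step 2 implies $p_\pm<1$. Orders $x\ge x_s$ are not penalized and $\hat P$ is non-decreasing. Hence types above $\hat P(x_s)$ buy, and types below it do not. By (4),
$$1-2p_+=\hat P(x_s)=p_-+\tfrac12(1-p_+-p_-)x_s-\tfrac12\mathbb E[(Y-x_s)^+]. \tag{22}$$

On $[x_s,2]$, the function $\hat P$ is affine with slope $\lambda=(1-p_-)/2>0$. A buyer's order is below $2$, so it equals
$$X(v)=x_s+\frac{(v-\hat P(x_s)-\lambda x_s)^+}{2\lambda}.$$
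Put $r=p_+/(1-p_-)\in[0,1]$. Integrating over $v$ gives $\mathbb E[(Y-x_s)^+]=2\lambda\big((r-x_s/4)^+\big)^2$. Equation (22) becomes
$$(4-x_s)r-(2-x_s)-\big((r-x_s/4)^+\big)^2=0.$$
The left side is strictly increasing on $[0,1]$. It vanishes at $r=s/(2-s)$, because this value is at most $1/4$ and hence below $x_s/4$. So every buyer orders exactly $x_s$, and $p_+/(1-p_-)=s/(2-s)$.

The same argument for sellers gives $p_-/(1-p_+)=s/(2-s)$. Therefore $p_+=p_-=s/2$, and $X=X_s$ almost everywhere. ∎

### 4.4 Discussion

For $s>0$, the equilibrium price is odd. It equals $0$ on $[0,\theta_s)$, $s/2$ on $(\theta_s,1)$ and $1-s/2$ on $(1,\theta_s+2)$. The policy of Theorem 2 thus investigates only when the price does not move.

This feature is necessary. The lower bound in (21) is strictly positive for $0<|x|<x_s$, so a non-decreasing sanction that implements $X_s$ must have $\tilde C(x_s)>0$. Then $C(\pm x_s)=0$ forces $\alpha(d)=0$ for almost every $d$ with $\theta_s<|d|<\theta_s+2$. In other words, *an efficient investigation policy that permits some trading almost never investigates an equilibrium price movement.*

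In equilibrium, investigations take place with probability $\alpha_0(1-2s)$. As in Becker (1968), a large fine makes them rare. They never find an insider trade, so commitment is essential and no fines are collected. We do not characterize the frontier under a binding enforcement budget.

## 5 Efficient frontiers under other instruments

### 5.1 Investigations triggered by large orders

The efficient orders $x_s$ lie outside the interval $[-1,1]$ imposed by CCG. One might therefore attribute the improvement to the removal of that bound alone. The next theorem rules this out.

**Theorem 3.** *Let $C$ be admissible, even and non-decreasing in $|x|$. In every equilibrium and for every $|v|<1$, the order $X(v)$ maximizes $x(v-x/2)-C(x)$. Consequently,*
$$|X(v)|\le|v|,\qquad I\le1/3,\qquad L\ge I/2.$$
*Conversely, any odd selection of these maximizers on $[-1,1]$ is an equilibrium demand.*

The proof is in Appendix A.2. Whether an equilibrium can leave $[-1,1]$ is asked in a footnote of the 2018 preprint. A later version of CCG announces uniqueness among all non-decreasing strategies, so we claim no priority for Theorem 3. We include a proof because we need it for unbounded orders and arbitrary out-of-equilibrium prices.

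Suppose now that $\alpha$ is even and non-decreasing in $|d|$. Then $\alpha(x+1)\ge\alpha(x-1)$ for $x\ge0$, so $\mathbb E[\alpha(x+u)]$ is even and non-decreasing in $|x|$. Theorem 3 therefore applies to every such investigation policy. The flat fines of CCG belong to this class and attain every point of (1). Its efficient frontier is thus exactly (1).

### 5.2 Self-financing rewards

Theorem 1 uses $C\ge0$. If the regulator may reward some trades out of the fines on others, its quadratic lower bound near zero still holds, with the same constant.

**Proposition 2.** *Let $C:\mathbb R\to\mathbb R$ satisfy $C(0)=0$. Every equilibrium with $\mathbb E[C(X(v))]\ge0$ satisfies $L\ge I^2/4$.*

*Proof.* Lemmas 1 and 2 do not use the sign of $C$. Define the tails $A$ and $B$ as in Section 4.1. By (8) and the computation in Lemma 3,
$$L\ge\mathbb E[\pi(v)]\ge\int_0^\infty(A^2+B^2).$$
By (6) and the Cauchy–Schwarz inequality,
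$$I\le\mathbb E\big[|X|\wedge2\big]=\int_0^2(A+B)\le2\Big(\int_0^2(A^2+B^2)\Big)^{1/2}\le2\sqrt L.\qquad∎$$

### 5.3 Penalties that depend on the fundamental

The restriction to trading data cannot be dropped. Fix $\beta>0$, and charge type $v$ the penalty $2|x|\,\mathbf 1_{x\ne\beta v}$. No order other than $\beta v$ can then yield a positive net profit.

Take $X(v)=\beta v$ and $P=P_X$. The right side of (5) is non-negative for $v\ge0$ and non-positive for $v\le0$, so the order $\beta v$ yields a non-negative profit. This is therefore an equilibrium. Every posterior interval has length at most $2/\beta$, and hence $(I,L)\to(1,0)$ as $\beta\to\infty$.

With unrestricted dependence on the fundamental, the trade-off thus disappears. Sanctions tied to realized profits also depend on $v$, and Theorem 1 does not cover them.

## A Additional Proofs

### A.1 Lemma 4

(i) Differentiation gives
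$$\frac{dI_s}{ds}=2-5s,\qquad \frac{dL_s}{ds}=\frac{s(1-2s)(4-3s)}{2(1-s)^2}.$$
So $L_s$ is strictly increasing on $[0,1/2]$. For $0<s<2/5$,
$$\Lambda'(I_s)=\frac12\cdot\frac s{1-s}\cdot\frac{4-3s}{1-s}\cdot\frac{1-2s}{2-5s}.$$
Each of the three variable factors is positive and increasing. Hence $\Lambda$ is strictly increasing and convex. It lies below its chord, whose slope is $(8/75)/(2/5)=4/15$. At $s=1/4$, we have $I_s=11/32>1/3$ and $\Lambda'(I_s)=13/27<1/2$.

(ii) Write $bp^2+aq^2=2\rho^2$ with $\rho\ge0$. The Cauchy–Schwarz inequality gives $bp+aq\le2\rho$, and so $I\le2\rho(1-\rho)$.

Write $I=I_s$ with $s\in(0,2/5]$. Put $r=\sqrt{x_s}>1$ and $\rho_s=sr/2<1/2$. Then $L_s=2\rho_s^2$, and
$$I_s-2\rho_s(1-\rho_s)=s(r-1)\Big(r-\frac{s(r+1)}2\Big)>0.$$
Thus $\rho(1-\rho)>\rho_s(1-\rho_s)$. Since $\rho_s<1/2$, this forces $\rho>\rho_s$, that is, $2\rho^2>\Lambda(I)$. ∎

### A.2 Theorem 3

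*Step 1: $a+b\le2$.* Suppose not. Then
$$m_+=\mathbb P(Y>2-a)\qquad\text{and}\qquad m_-=\mathbb P(Y<b-2)$$
are both positive. By symmetry, assume that $m_+\ge m_-$, and put $k=(1-m_+)/2<1/2$. By (7), we have $\hat P'(x-)\ge k$ on $(0,b]$ and $\hat P'(x+)\ge k$ on $[-a,0)$.

A type $v\in(1-2m_+,1)$ buys some $x>2-a\ge0$. Reducing her order does not raise her penalty, so
$$v\ge\hat P(x)+x\hat P'(x-)\ge\hat P(0)+2kx.$$
Letting $v\downarrow1-2m_+$ gives
$$1-2m_+\ge\hat P(0)+2k(2-a). \tag{23}$$

Likewise, a seller with order $x$ satisfies $v\le\hat P(x)+kx$. Letting $v\downarrow-1$ gives
$$-1\le\hat P(-a)-ka<\hat P(0)-2ka. \tag{24}$$
The last inequality is strict because $a>0$ and because $|Y|<2$ implies $\hat P'(x+)\to1/2>k$ as $x\uparrow0$.

Subtracting (24) from (23) yields $2-2m_+>4k=2-2m_+$, a contradiction.

*Step 2: $\mu=0$.* By Step 1 and (4), we have $x\hat P(x)\le x(x-\mu)/2$ for all $x$, with equality on $[-a,b]$. Hence, for $|v|<1$, the order $X(v)$ maximizes
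$$x(w-x/2)-C(x),\qquad\text{where } w=v+\mu/2.$$
Every maximizer lies between $0$ and $w$. The correspondence of maximizers is odd and non-decreasing in $w$, so it has at most one value outside a countable set.

By symmetry, assume that $0\le\mu<2$. In $\mu=\mathbb E[X]$, the contributions of $|w|<1-\mu/2$ cancel. Therefore
$$\mu\le\frac12\int_{1-\mu/2}^{1+\mu/2}w\,dw=\frac\mu2,$$
and $\mu=0$. So $X(v)$ maximizes $x(v-x/2)-C(x)$ and lies between $0$ and $v$. By (6),
$$I=\tfrac12\mathbb E|X-Y|=\mathbb E[vX]\le\tfrac13.$$
Finally, $L=\mathbb E[vX]-\frac12\mathbb E[X^2]\ge I/2$.

*Step 3: the converse.* Let $X$ be an odd selection of maximizers. It is non-decreasing and $|X(v)|\le|v|$, so $\hat P_X(x)=x/2$ on $[-1,1]$. It remains to rule out deviations to $|x|>1$, and by symmetry we take $x>1$.

For convex $\varphi$, the sum $\varphi(y)+\varphi(-y)$ is non-decreasing in $|y|$. Hence
$$x\big(1-\hat P_X(x)\big)=\frac x2\,\mathbb E[(Y+2-x)^+]\le\frac x2\,\mathbb E[(v'+2-x)^+]=\frac{x\big((3-x)^+\big)^2}8\le\frac12.$$
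The gross profit of type $v$ from the order $x$ is thus at most $\frac12-(1-v)x\le v-\frac12$. The right side is her gross profit from the order $1$, whose penalty is no larger. So $(X,P_X)$ is an equilibrium. ∎
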